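\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\sinc}{sinc}

\title{One Replacement Inequality Yields the Angular Bound\\
Behind Multiplicative Logit Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers trained on long-tailed data are often corrected by rescaling their logits.
Hasegawa and Sato explain this practice by an angular bound: when the training features of a
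class collapse to one point, its test features lie in a narrow cone with high probability.
How much machinery does this bound need? We prove it from one elementary inequality between
suprema, followed by Markov's inequality. The proof uses no averages over pairs, ghost sample,
exponential concentration or union bound. It halves the constant and removes the logarithmic
term. We also revisit the decision boundary derived from the bound. The published claim that
it maximizes the sum of two class guarantees is false, except in a symmetric case. We prove
that it maximizes the smaller of the two guarantees, and that its total failure bound is
within a factor of two of the best possible.
\end{abstract}

\section{Introduction}

In long-tailed recognition, most classes have few training examples, and an uncorrected
classifier tends to neglect them. Multiplicative logit adjustment (MLA) \citep{KK} multiplies
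each logit by a negative power of the class size. This rotates the decision boundaries and
gives rare classes more room, with no retraining.

\citet{HS}, hereafter HS, analyze MLA under neural collapse (NC) \citep{PHD}. The central
result of their theory, their Proposition~1, bounds the probability that a test feature
deviates by an angle $\theta$ or more from the training mean of its class. For a class of
size $n$, the bound has order $1/(\theta\sqrt n)$ up to a logarithm. Their Propositions~2
and~3 optimize this bound over decision boundaries, and their Lemma~2 compares the resulting
boundaries with MLA. The proof of the bound passes through a high-probability estimate for
averages over all pairs of training points. This leads us to ask:
\begin{quote}
Can the angular bound be proved directly, one training point at a time?
\end{quote}

\paragraph{Contribution} We give such a proof under the original assumptions, and we settle
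the statements built on the bound.
\begin{itemize}
\item We prove Proposition~1 of HS with a smaller constant and no logarithm
(Section~\ref{sec:angle}). The whole argument is in Appendix~\ref{app:angle} and cites no
result from learning theory.
\item We show that Propositions~2 and~3 of HS are false as stated, and we prove corrected
statements for the same angles (Section~\ref{sec:boundary}).
\item We obtain the inequalities that connect these angles to MLA from one trigonometric
identity (Section~\ref{sec:mla}).
\end{itemize}

\section{Related Work}

\paragraph{Logit Adjustment} MLA is due to \citet{KK}, and its additive counterpart to
\citet{Menon}. \citet{Cao} choose class-dependent margins by minimizing a sum of
generalization bounds, and find margins proportional to the class size to the power $-1/4$.
Their calculation reappears in Section~\ref{sec:boundary}.

\paragraph{Neural Collapse} \citet{PHD} observed that, late in training, features gather at
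their class means, and the means form a simplex equiangular tight frame (ETF) aligned with
the classifier. \citet{GGH} and \citet{SS} transfer small within-class variance from training
data to test data by uniform convergence. The closest work to ours is HS, whose proof is the
only earlier proof of the angular bound that we know. We keep their reduction to singular
directions and their use of Markov's inequality.

\paragraph{Rademacher Complexity} The statement of our Lemma~\ref{lem:replace} is classical:
it is what symmetrization and contraction give when applied in turn \citep{LT,MRT}. Two
devices in our proof come from the standard proof of contraction \citep{MZ,MRT,Maurer}. One is
to treat a single summand while freezing the rest. The other is to remove an absolute value by
exchanging two maximizers. We arrange these so that no separate symmetrization is needed.

\section{Preliminaries}

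We work in the setting of HS. There are $K$ classes. The training sample
$\cS_k=(x_1,\dots,x_{n_k})$ of class $k$ consists of independent draws from a distribution
$P_k$ on $\cX$. A test point $x\sim P_k$ is independent of all training data. For a function
$t$, we write $P_kt$ for its expectation and $\hat P_kt$ for its average over $\cS_k$. As
usual, suprema and training rules are assumed measurable.

Each feature map in the family $\cF$ has the form $f=Wh$. Here $W$ is a matrix with spectral
norm $\|W\|_2$, and $\|h(x)\|\le B$ for all $h$ and $x$, where $B\ge1$. Let $\mu_k=\hat P_kf$.
We call $f$ \emph{collapsed} on $\cS_k$ if $f(x_i)=\mu_k$ for all $i$ and $\mu_k\ne0$. The
last condition is needed for angles to be defined. The \emph{miss probability} is
\[
e_k(f,\theta)=\Pr_{x\sim P_k}\bigl[\angle(f(x),\mu_k)\ge\theta\bigr],
\]
where $f(x)=0$ counts as a miss.

When we discuss decision boundaries, the classifier has unit weight vectors
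$w_k=\mu_k/\|\mu_k\|$ that form an ETF. Any two of them meet at the angle
$\psi=\arccos(-1/(K-1))$.

\section{Main Analysis}

Section~\ref{sec:svd} records the complexity assumption, and Section~\ref{sec:angle} states
the angular bound. Sections~\ref{sec:boundary} and~\ref{sec:mla} turn to decision boundaries
and MLA. Section~\ref{sec:compare} compares our argument with earlier ones. The proofs are in
Appendix~\ref{app:proof}.

\subsection{Preliminaries: Singular Directions and Their Complexity}\label{sec:svd}

Let $r$ be the rank of the last-layer matrix, and let $W=\sum_{l=1}^r s_lu_lv_l^\top$ be its
singular value decomposition, so that $0<s_l\le\|W\|_2$. Let $\cH_l$ be the set of pairs
$(v_l,h)$ that arise from maps in $\cF$. With independent uniform signs $\sigma_i$, the
assumption of HS is
\begin{equation}\label{eq:rad}
\mathfrak R_{n_k}(\cH_l):=\E\sup_{(v,h)\in\cH_l}\frac1{n_k}\sum_{i=1}^{n_k}
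\sigma_i\,v^\top h(x_i)\le\frac{C_l}{\sqrt{n_k}},
\end{equation}
where $C_l$ does not depend on the class or its size. The left side is nonnegative, so
$C_l\ge0$. We abbreviate
\[
D=B+\frac1r\sum_{l=1}^rC_l,\qquad a_k=\frac{2\sqrt{n_k}\,\|\mu_k\|}{\pi\|W\|_2}.
\]
In the notation of HS, $W=\boldsymbol W^1$ and $D=\bar{\mathcal C}(\cF,\cX)+B$.

\subsection{The Angular Bound under NC}\label{sec:angle}

With these abbreviations, the range of angles and the guarantee in HS are as follows.

\begin{definition}[Admissible angle and its guarantee]
An angle $\theta$ is \emph{admissible} for class $k$ if
\[
\frac r{a_k}\Bigl(4D+B\sqrt{2\log(\pi a_k/2)}\Bigr)<\theta<\frac\pi2 .
\]
This implies $a_k\theta>4$. For such an angle, put
\begin{equation}\label{eq:Pi}
\Pi(\theta;k)=1-\frac r{a_k\theta}\Bigl(4D+1+B\sqrt{2\log(a_k\theta)}\Bigr).
\end{equation}
\end{definition}

Proposition~1 of HS asserts that, for $n_k>2$, collapsed $f$ and admissible $\theta$,
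\begin{equation}\label{eq:HS}
\Pr\bigl[\angle(f(x),\mu_k)<\theta\bigr]\ge\Pi(\theta;k).
\end{equation}
Their proof adds a failure probability for the training sample to one for the test point, and
treats $a_k$ as a constant. The probability in \eqref{eq:HS} is therefore over both draws.
It has to be, since the inequality can fail for an individual sample
(Appendix~\ref{app:examples}). Our statement also allows $a_k$, $\theta$ and the occurrence of
collapse to depend on the data.

\begin{proposition}\label{prop:main}
Let $n_k\ge1$. There is a random variable $Z=Z(\cS_k)\ge0$ with $\E Z\le2D$ such that, for
every sample, every $f\in\cF$ collapsed on it, and every $0<\theta\le\pi/2$,
\begin{equation}\label{eq:main}
e_k(f,\theta)\le\frac{rZ}{a_k\theta}.
\end{equation}
Consequently, let $f$ and $\theta$ be chosen from the training data in any way, and let $\cE$
be the event that $f$ is collapsed and $\theta$ is admissible. Then, for every $\varepsilon>0$,
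\begin{equation}\label{eq:joint}
\Pr\bigl[\cE,\ \ \Pi(\theta;k)\ge1-\varepsilon,\ \ \angle(f(x),\mu_k)\ge\theta\bigr]
\le\frac\varepsilon2 .
\end{equation}
\end{proposition}

In the setting of HS, $\cE$ is assumed and $\Pi(\theta;k)$ is a constant. Taking
$\varepsilon=1-\Pi(\theta;k)$ proves \eqref{eq:HS} with half the failure probability. Indeed,
averaging \eqref{eq:main} gives the lower bound $1-2rD/(a_k\theta)$, which has no logarithm.

One may instead want \eqref{eq:HS} with the probability over the test point alone, for all but
a small fraction of samples. This follows from one application of McDiarmid's inequality to
$Z$, and it is the only place where we use that inequality.

\begin{corollary}\label{cor:hp}
Fix $u_0\ge4$ and let $\delta=\exp\bigl(-\frac12(2+\sqrt{2\log u_0})^2\bigr)<1/u_0$. With
probability at least $1-\delta$ over $\cS_k$, every collapsed $f$ and every admissible $\theta$
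with $a_k\theta\ge u_0$ satisfy
\[
\Pr_{x\sim P_k}\bigl[\angle(f(x),\mu_k)<\theta\bigr]\ge\Pi(\theta;k)+\frac r{a_k\theta}.
\]
\end{corollary}

For $u_0=a_k\theta$ this contains the two-level estimate used in the proof of HS, which
discards samples of probability $r/u_0$. For $u_0=4$ it covers all collapsed maps and all
admissible angles at once, with $\delta<0.0013$.

\subsection{What the Proposed Decision Boundary Optimizes}\label{sec:boundary}

Fix a map collapsed on classes $k$ and $k'$. A boundary between them splits $\psi$ as
$\theta+\theta'$. We call the split admissible if $\theta$ is admissible for $k$ and $\theta'$
is admissible for $k'$. Proposition~2 of HS claims that $\Pi(\theta;k)+\Pi(\theta';k')$ is
maximized by
\begin{equation}\label{eq:star}
\theta^*_{k,k'}=\frac{\psi\,a_{k'}}{a_k+a_{k'}},\qquad
\theta^*_{k',k}=\frac{\psi\,a_k}{a_k+a_{k'}}.
\end{equation}
Their proof takes the derivatives of the two guarantees to be equal there. In fact their
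values are equal, while their derivatives are in the ratio $a_k:a_{k'}$.

\begin{proposition}\label{prop:boundary}
Suppose that the split \eqref{eq:star} is admissible. Among admissible splits:
\begin{enumerate}
\item[(i)] it is the unique maximizer of $\min\{\Pi(\theta;k),\Pi(\theta';k')\}$;
\item[(ii)] its total failure bound $2-\Pi(\theta;k)-\Pi(\theta';k')$ is at most twice that of
any other;
\item[(iii)] it maximizes $\Pi(\theta;k)+\Pi(\theta';k')$ if and only if $a_k=a_{k'}$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:examples} gives a numerical counterexample to the original claim.

In the multi-class problem of HS (their Proposition~3), the objective is a sum over pairs of
classes, and no constraint links different pairs. Hence (i) and (ii) carry over to the sums
over pairs, provided all the splits \eqref{eq:star} are admissible. By (iii), these splits
maximize the original multi-class objective only when all the $a_k$ are equal.

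A sum of failure bounds favors a different exponent. Without the logarithm, the sum is
proportional to $1/(a_k\theta)+1/(a_{k'}\theta')$. By the Cauchy--Schwarz inequality, this is
at least $(a_k^{-1/2}+a_{k'}^{-1/2})^2/\psi$, with equality exactly when
$\theta\sqrt{a_k}=\theta'\sqrt{a_{k'}}$. For class means of equal norm, this gives
$\theta/\theta'=(n_{k'}/n_k)^{1/4}$, as in \citet{Cao}. The split \eqref{eq:star} has exponent
$1/2$.

\subsection{MLA Approximates This Boundary}\label{sec:mla}

Following HS, take the many-class limit $\psi=\pi/2$, and put $z=a_{k'}/(a_k+a_{k'})$. Logit
multipliers $\kappa_k$ realize \eqref{eq:star} exactly when
$\kappa_k\cos\theta^*_{k,k'}=\kappa_{k'}\cos\theta^*_{k',k}$, that is, when
$\kappa_k/\kappa_{k'}=\tan(\pi z/2)$. The choice $\kappa_k=1/a_k$ gives the ratio
$\phi(z)=z/(1-z)$ instead. For class means of equal norm, this choice is MLA with exponent
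$1/2$. The two ratios agree within a factor of $\pi/2$, however imbalanced the classes are.

\begin{lemma}[Lemma 2 of HS]\label{lem:tan}
The quotient $\tan(\pi z/2)/\phi(z)$ lies in $[1,\pi/2)$ for $0<z\le1/2$, and in $(2/\pi,1)$
for $1/2<z<1$. At $z=0$, both functions vanish.
\end{lemma}

\subsection{Discussion: Comparison with Earlier Proofs}\label{sec:compare}

The difficulty in the angular bound is that the center $\mu_k$ depends on the sample. HS
eliminate the center by comparing training points in pairs, which produces a sum of dependent
terms. They apply bounded differences to that sum, symmetrize it with a ghost sample, contract
it row by row, and take a union bound over singular directions. They then return from pairwise
distances to distances from the mean, take a second union bound, and tune two confidence
parameters.

Three changes remove these steps. First, we make the center a free scalar in the function
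class. Every average is then over independent points, and the distance to $\mu_k$ is bounded
directly. Second, the probability in \eqref{eq:HS} already averages over the sample, so a bound
in expectation suffices. Expectations add over singular directions, which leaves no exceptional
events and nothing to tune. Third, Lemma~\ref{lem:replace} turns each centered absolute value
straight into a signed term. It is about as short as the usual proof of contraction alone, so
the argument stays shorter than the textbook route when all tools are proved in full.

The variance estimates of \citet{GGH} and \citet{SS} do not directly offer a shortcut. A
variance bound of order $n^{-1/2}$ gives, by Chebyshev's inequality, a miss probability of
order $1/(\theta^2\sqrt n)$. This is weaker than \eqref{eq:HS} for small angles.

\section{Conclusion}

The angular bound of HS follows from one replacement inequality and Markov's inequality, in a
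stronger form than the original. The boundary that MLA approximates equalizes the guarantees of
two classes. It is optimal for the worse class, and within a factor of two for the total
failure bound.

These optimality statements concern bounds and not the true test error. Like the original
theory, they assume exact collapse. They do not determine which exponent works best for a
particular trained network.

\appendix

\section{Proof}\label{app:proof}

Appendix~\ref{app:angle} proves the angular bound and depends on nothing after it.
Appendices~\ref{app:hp}--\ref{app:mla} prove the remaining statements.

\subsection{The Angular Bound}\label{app:angle}

We fix the class and write $n,P,\hat P,\mu$ for $n_k,P_k,\hat P_k,\mu_k$. One lemma precedes
the proof of the proposition.

\begin{lemma}[Replacement]\label{lem:replace}
For every nonempty, uniformly bounded family $\cT$ of real functions on $\cX$,
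\[
\E\sup_{t\in\cT}\sum_{i=1}^n\bigl(P|t|-|t(x_i)|\bigr)
\le\E\sup_{t\in\cT}\sum_{i=1}^n2\sigma_i\,t(x_i).
\]
\end{lemma}

\begin{proof}
For any bounded $A:\cT\to\R$, a point $x\sim P$ and an independent uniform sign $\sigma$,
\begin{align*}
\E_x\sup_t\bigl[A(t)+P|t|-|t(x)|\bigr]
&\le\sup_s\bigl[\tfrac12A(s)+P|s|\bigr]+\E_x\sup_t\bigl[\tfrac12A(t)-|t(x)|\bigr]\\
&\le\E_x\sup_{s,t}\bigl[\tfrac12A(s)+\tfrac12A(t)+|s(x)|-|t(x)|\bigr]\\
&\le\E_x\sup_{s,t}\bigl[\tfrac12A(s)+\tfrac12A(t)+s(x)-t(x)\bigr]\\
&=\E_{x,\sigma}\sup_t\bigl[A(t)+2\sigma\,t(x)\bigr].
\end{align*}
The second line uses $\sup\E\le\E\sup$. The third uses $|s|-|t|\le|s-t|$, and the absolute
value can be dropped because $s$ and $t$ may be exchanged. Apply this for $i=1,\dots,n$ in
turn, conditioning on all variables except $(x_i,\sigma_i)$ and taking
\[
A(t)=\sum_{j<i}2\sigma_j\,t(x_j)+\sum_{j>i}\bigl(P|t|-|t(x_j)|\bigr).\qedhere
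\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Define
\[
\cT_l=\{v^\top h-c:(v,h)\in\cH_l,\ |c|\le B\},\qquad
Z_l=\sup_{t\in\cT_l}\bigl(P|t|-\hat P|t|\bigr),\qquad
Z=\frac{\sqrt n}r\sum_{l=1}^rZ_l .
\]
Since $|v^\top h|\le B$, the choices $c=B$ and $c=-B$ give opposite values of
$P|t|-\hat P|t|$. Hence $Z_l\ge0$. By Lemma~\ref{lem:replace}, assumption \eqref{eq:rad} and
$\E|\sum_i\sigma_i|\le(\E(\sum_i\sigma_i)^2)^{1/2}=\sqrt n$,
\[
\E Z_l\le2\mathfrak R_n(\cH_l)+\frac{2B}n\,\E\Bigl|\sum_i\sigma_i\Bigr|
\le\frac{2(C_l+B)}{\sqrt n}.
\]
Thus $\E Z\le2D$.

Now fix a sample and a collapsed map $f=Wh$. The function
$t_l=v_l^\top h-v_l^\top h(x_1)$ belongs to $\cT_l$, and $f-\mu=\sum_ls_lt_lu_l$ because
$\mu=f(x_1)$. The vectors $s_lu_l$ are linearly independent, so collapse makes every $t_l$
vanish on the sample. Therefore $P|t_l|\le Z_l$, and
\[
P\|f-\mu\|\le\|W\|_2\sum_{l=1}^rP|t_l|\le\frac{r\|W\|_2Z}{\sqrt n}.
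\]
If a vector $y$ is zero or makes an angle of at least $\theta$ with $\mu$, then
$y^\top\mu\le\|y\|\|\mu\|\cos\theta$, so
$\|y-\mu\|^2\ge(\|y\|-\|\mu\|\cos\theta)^2+\|\mu\|^2\sin^2\theta$. A miss thus forces
$\|f(x)-\mu\|\ge\|\mu\|\sin\theta\ge2\theta\|\mu\|/\pi$, and Markov's inequality gives
\eqref{eq:main}.

Finally, suppose that $\cE$ holds and $\Pi(\theta;k)\ge1-\varepsilon$. By \eqref{eq:Pi},
$r/(a_k\theta)\le\varepsilon/(4D)$. Given such training data, the probability of a miss is
then at most $\varepsilon Z/(4D)$. Since $Z\ge0$ and $\E Z\le2D$, taking expectations gives
\eqref{eq:joint}.
\end{proof}

\subsection{The High-Probability Form}\label{app:hp}

We use the inequality of \citet{McD}: if $Z$ is a function of $n$ independent variables, and
changing any one of them changes $Z$ by at most $b$, then
$\Pr[Z>\E Z+y]\le\exp(-2y^2/(nb^2))$ for all $y>0$.

\begin{proof}[Proof of Corollary~\ref{cor:hp}]
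Changing one training point changes each $Z_l$ by at most $2B/n$, so we may take
$b=2B/\sqrt n$. Choose $y=B(2+\sqrt{2\log u_0})$. With probability at least $1-\delta$,
\[
Z\le2D+y\le4D+B\sqrt{2\log u_0}.
\]
Substitute this into \eqref{eq:main}, use $u_0\le a_k\theta$, and compare with \eqref{eq:Pi}.
\end{proof}

\subsection{Decision Boundaries}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
For $u>4$, write $q=\sqrt{2\log u}>1$ and $G(u)=(4D+1+Bq)/u$. Then
$\Pi(\theta;k)=1-rG(a_k\theta)$, and
\[
G'(u)=-\frac{4D+1+B(q-q^{-1})}{u^2}<0,\qquad
G''(u)=\frac{8D+2+B(2q-3q^{-1}-q^{-3})}{u^3}>0,
\]
where the last inequality uses $D\ge B$. At the split \eqref{eq:star}, $a_k\theta$ and
$a_{k'}\theta'$ have a common value $u^*$.

Any other admissible split decreases one of the two angles. One of its failure bounds
therefore exceeds $rG(u^*)$, which proves (i). The other failure bound is positive, and the
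total at \eqref{eq:star} is $2rG(u^*)$, which proves (ii).

For (iii), the derivative of $\Pi(\theta;k)+\Pi(\psi-\theta;k')$ at $\theta^*_{k,k'}$ is
\[
-rG'(u^*)\,(a_k-a_{k'}).
\]
The admissible splits form an open interval, on which the objective is strictly concave. Hence
\eqref{eq:star} is a maximizer exactly when this derivative vanishes, that is, when
$a_k=a_{k'}$.
\end{proof}

\subsection{Approximation by MLA}\label{app:mla}

\begin{proof}[Proof of Lemma~\ref{lem:tan}]
With $\sinc y=(\sin y)/y$, we have for $0<z<1$
\[
\frac{\tan(\pi z/2)}{\phi(z)}=\frac{\sinc(\pi z/2)}{\sinc(\pi(1-z)/2)}.
\]
The sine is strictly concave on $[0,\pi/2]$, so $\sinc$ decreases strictly from $1$ to $2/\pi$
there. Both ranges follow.
\end{proof}

\section{Examples}\label{app:examples}

In both examples $\cF$ contains only the identity map, with $W$ the identity matrix. A single
function has Rademacher complexity zero, so we take $C_l=0$ and $D=B=1$.

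\paragraph{The angular bound cannot hold for every sample}
Let $P_k$ be uniform on $\cX=\{-1,1\}$, and let all training points equal $1$. The map is
collapsed, and $e_k(f,\pi/4)=1/2$. Yet $\pi/4$ is admissible for large $n_k$, and
$\Pi(\pi/4;k)\to1$. The only other collapsed sample behaves in the same way, so
\eqref{eq:HS} also fails conditionally on collapse. This is why $\cE$ appears inside the
probability in \eqref{eq:joint}.

\paragraph{The proposed boundary need not maximize the sum}
Let $K=3$, so that $\psi=2\pi/3$. Let $\cX=\{w_1,w_2,w_3\}\subset\R^2$, and let $P_k$ be the
point mass at $w_k$. Then $r=2$ and NC holds exactly. For $n_1=40000$ and $n_2=10000$, we have
$a_1=400/\pi$ and $a_2=200/\pi$. The split \eqref{eq:star} is $(2\pi/9,4\pi/9)$, and we
compare it with $(\pi/4,5\pi/12)$. Both are admissible, since all four angles are below
$\pi/2$ and all four products $a_k\theta$ exceed $80>2(4+\sqrt{2\log200})$. With
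$G(u)=(5+\sqrt{2\log u})/u$, their sums of guarantees are, respectively,
\[
2-4G(800/9)\approx1.640\qquad\text{and}\qquad2-2G(100)-2G(250/3)\approx1.648 .
\]

\end{document}
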